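# Adaptive optimal design for binary responses converges even when the model is wrong

Claude

*Autonomous unpublished manuscript*

**Abstract** Proofs that fully adaptive optimal designs converge suppose that the fitted model is correct. We remove this assumption for plug-in designs in binary regression with an adjustable dose. For the usual links, any number of covariates and any monotone Hölder-continuous true response, the estimator converges almost surely to the solution set of a convex problem, a quantile regression of the unobserved tolerance. Adaptive $D$-optimal design for the logistic model thus finds the exact 17.6% and 82.4% quantiles of the true curve, and it estimates covariate effects consistently when the link is unknown. For nonsingular designs we give the exact condition for the rate $\sqrt n$ and the limit covariance, which in general is neither the inverse information nor the sandwich matrix. For designs aimed at one quantile, a wrong link costs nothing asymptotically.

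**Key words:** adaptive design, $D$-optimal design, dose-response experiment, misspecified model, quantile regression

# 1 Introduction: motivation and problem statement

We consider Bernoulli trials at design points $x=(u,t)$, where $t\in\mathbb R$ is a dose and $u\in\mathbb R^{p-1}$ is a vector of covariates with first component 1. The experiment is planned and analysed with the working model

$$\Pr\{Y=1|x\}=G(\theta^\top x)=G(\alpha^\top u+\beta t),\qquad \theta=(\alpha,\beta)\in\Theta, \tag{1}$$

whereas the observations are generated by

$$\Pr\{Y=1|x\}=F(t|u). \tag{2}$$

The function $F$ is unknown and nondecreasing in $t$. It need not be close to any member of (1).

Optimal designs for (1) depend on $\theta$, and a fully adaptive design plans each trial as if the current estimate were exact. Pronzato (2010) proved that, on a finite design space, one-step ahead $D$-optimal design gives strongly consistent estimators and is asymptotically optimal without forced exploration. Freise et al. (2021a,b, 2023) treat compact design spaces and batches, Li and Zhao (2024) other criteria, and Hu (1998) Bayes estimators. All these results suppose that the model is correct, an idealization that Pronzato points out. The assumption matters, because an optimal design often has too few support points to reveal a lack of fit.

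Under a correct model, the true parameter gives the best fit under every design. Estimation can then be separated from design: it is enough to show that the design stays informative. Under a wrong model, the best fit depends on the design, which depends on the fit. Fixed points of such loops are called Berk–Nash equilibria in economics (Esponda and Pouzo, 2016), and the iterations may oscillate for ever (Nyarko, 1991; Esponda et al., 2021). Heidhues et al. (2021) prove convergence in a class of one-dimensional problems. For dose-response experiments, the convergence results that we know under a wrong model concern one target dose and no covariates; see Wu (1985), Ying and Wu (1997) and Shen and O'Quigley (1996).

We show that the loop has a variational structure in any dimension. When doses are placed at fixed levels of the fitted curve, as in $D$-optimal designs, the expected score is a negative multiple of the gradient of a quantile-regression risk. This risk is a Lyapunov function, whatever information matrix has been accumulated in the past.

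Sect. 2 defines the designs and the risk. Sect. 3 establishes almost sure convergence, also for singular designs, and gives an approximate version for finite design spaces. Sect. 4 concerns precision and Sect. 5 gives examples. Proofs are in the appendix. Our unconditional results concern the plug-in rule (4); for Pronzato's one-step ahead rule the result is conditional (Remark 2).

# 2 Plug-in adaptive design

After a fixed pilot experiment whose design points span $\mathbb R^p$, observations are made in stages $n=1,2,\ldots$ of $b\ge1$ trials. Let $\mathcal F_n$ be the history up to stage $n$. The points $x_{ni}=(u_{ni},t_{ni})$, $i\le b$, belong to a fixed bounded set. Given $\mathcal F_{n-1}$ and these points, the responses $Y_{ni}$ are independent and follow (2). Write

$$\ell(z,y)=y\log G(z)+(1-y)\log[1-G(z)],\qquad a=\frac{G'}{G(1-G)},$$

so that $\ell'(z,y)=\partial\ell/\partial z=a(z)[y-G(z)]$. Let $L_n(\theta)$ be the working log-likelihood after stage $n$, pilot included. We denote by $\hat\theta^n_{ML}$ its maximizer on $\Theta$, and by $\hat\theta^n_B$ the posterior mean for the uniform prior on $\Theta$. The following assumptions hold throughout.

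$\mathbf H_G$: $G:\mathbb R\to(0,1)$ is three times continuously differentiable, $G'>0$, and $\log G$ and $\log(1-G)$ have negative second derivatives.

$\mathbf H_\Theta$: $\Theta$ is compact and convex with nonempty interior, and $\beta>0$ on $\Theta$.

$\mathbf H_F$: $F$ is continuous in $(t,u)$ and nondecreasing in $t$, and $|F(t|u)-F(t'|u)|\le C|t-t'|^\kappa$ for some $C$ and $\kappa\in(0,1]$.

The logit, probit and complementary log-log links satisfy $\mathrm H_G$.

For $v=(u,z)$, the dose at which the linear predictor reaches the *level* $z$, and the corresponding design point, are

$$q(v,\theta)=\frac{z-\alpha^\top u}{\beta},\qquad x(v,\theta)=(u,q(v,\theta)). \tag{3}$$

When the dose is unconstrained, a locally $D$-optimal design is the image under $x(\cdot,\theta)$ of a measure that does not depend on $\theta$; see Ford et al. (1992). A design aimed at a given response probability has the same form. We therefore study the *plug-in rule*

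$$x_{ni}=x(v_{ni},\hat\theta^{n-1}),\qquad i=1,\ldots,b, \tag{4}$$

where the batches $(v_{n1},\ldots,v_{nb})$ are bounded, identically distributed and independent of $\mathcal F_{n-1}$. A batch may be a fixed list of support points, as in Freise et al. (2023), or one support point drawn at random. The covariates may also be those of randomly arriving subjects.

Let $\nu$ be the sum of the laws of $v_{11},\ldots,v_{1b}$. We call $\nu$ *nonsingular* when $\int vv^\top\nu(dv)$ is nonsingular. A design with a single level is singular.

Let $\mathcal L(\theta',\theta)$ be the expected log-likelihood of $\theta'$, under (2), for one stage planned with $\theta$:

$$\mathcal L(\theta',\theta)=\int \ell\big(\theta'^\top x(v,\theta),\,F(q(v,\theta)|u)\big)\,\nu(dv).$$

Its gradient in $\theta'$ at $\theta'=\theta$ is the expected score

$$g(\theta)=\int a(z)\,[F(q(v,\theta)|u)-G(z)]\,x(v,\theta)\,\nu(dv).$$

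We call $\theta$ *self-consistent* when it maximizes $\mathcal L(\cdot,\theta)$ on $\Theta$. Finally, define

$$V(\theta)=\int a(z)\int_0^{q(v,\theta)}[F(t|u)-G(z)]\,dt\;\nu(dv),\qquad V^*=\min_\Theta V. \tag{5}$$

**Lemma 1** *The function $V$ is continuously differentiable, with $\nabla V(\theta)=-g(\theta)/\beta$. A point of $\Theta$ is self-consistent if and only if it minimizes $V$ on $\Theta$, and these points form a convex set $\Theta^*$.*

**Remark 1** *Suppose that $F(\cdot|u)$ is the distribution function of a tolerance $T$, and let $\rho_\pi(s)=s(\pi-1_{s<0})$ be the loss of Koenker and Bassett (1978). The inner integral in (5) equals $\mathbb E\{\rho_{G(z)}(T-q)-\rho_{G(z)}(T)\,|\,u\}$. Thus $V$ is the risk of a linear quantile regression of $T$ at the probabilities $G(z)$, although $T$ is never observed. It is convex in the coefficients $(-\alpha/\beta,1/\beta)$.*

# 3 Almost sure convergence

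Let $\nu_N=N^{-1}\sum_{n\le N,\,i}\delta_{v_{ni}}$, and let $d(\nu_N,\nu)$ be the supremum of $\int\varphi\,d(\nu_N-\nu)$ over 1-Lipschitz functions $\varphi$. The next lemma says that the design can stay nearly still only close to $\Theta^*$. It holds for any sequential design and any uniformly bounded $v_{ni}=(u_{ni},z_{ni})$.

**Lemma 2** *For every $\epsilon>0$ there are an integer $K\ge2$ and $\omega>0$ such that, almost surely for all large $M$, the conditions*

$$d(\nu_M,\nu)\le\omega,\qquad |t_{ni}-q(v_{ni},\hat\theta^M_{ML})|\le\omega\quad\text{for all } M/K<n\le M,\ i\le b,$$

*imply $V(\hat\theta^M_{ML})\le V^*+\epsilon$.*

Two difficulties arise in using $V$ as a Lyapunov function. First, for a singular design the steps of the estimator need not be of order $1/n$. Put $A_n=\mathrm I+\sum_{k\le n,\,i}x_{ki}x_{ki}^\top$, $\|y\|_A^2=y^\top Ay$ and

$$h_n=\int\|x(v,\hat\theta^n)\|^2_{A_n^{-1}}\,\nu(dv).$$

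**Lemma 3** *Under (4), $\|x(v,\hat\theta^n)\|^2_{A_n^{-1}}\le Ch_n$ for all $v$ in the support of $\nu$. Moreover, $\mathbb E\sum_{n<N}h_n\le C\log(N+1)$, and $\mathbb E\sum_nh_n^{1+\epsilon}<\infty$ for every $\epsilon>0$.*

Second, a constrained maximizer does not react smoothly to a new observation. We compare it with a smoothed version. For $\tau\in(0,1]$, let $\mathbb E_n$ denote integration against the probability density on $\Theta$ proportional to $\exp[L_n(\theta)/\tau]$. Let $\tilde\theta_n$ and $\Sigma_n$ be its mean and covariance matrix.

**Lemma 4** *There are constants $C_k$, independent of $n$ and $\tau$, such that*

$$\mathbb E_n\|\theta-\hat\theta^n_{ML}\|_{A_n}^k\le C_k\tau^{k/2},\qquad k\ge1.$$

*In particular, $\Sigma_n\preceq C_2\tau A_n^{-1}$. Also, $[w^\top(\tilde\theta_n-\hat\theta^n_{ML})]^2\le p(p+2)\,w^\top\Sigma_nw$ for all $w\in\mathbb R^p$.*

These lemmas lead to the main result.

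**Theorem 1** *Let the design be generated by (4) with $\hat\theta^n=\hat\theta^n_{ML}$, or with $\hat\theta^n=\hat\theta^n_B$. Then, for every $F$ satisfying $H_F$, $V(\hat\theta^n)\to V^*$ almost surely. Hence the distance from $\hat\theta^n$ to $\Theta^*$ tends to zero almost surely.*

**Corollary 1** *Suppose in addition that there is $\theta^*\in\Theta$ such that, for $\nu$-almost every $v$, $q(v,\theta^*)$ is the unique solution of $F(t|u)=G(z)$. Then $q(v,\hat\theta^n)\to q(v,\theta^*)$ almost surely, uniformly on the support of $\nu$. If $\nu$ is nonsingular, $\hat\theta^n\to\theta^*$ almost surely.*

Indeed, $q(v,\theta^*)$ is then the unique minimizer of the inner integral in (5). Thus only the targeted quantiles must be representable by the model. The rest of the curve does not affect the limit.

For nonsingular $\nu$, the exact form (4) is not essential. Any sequential design can be written as $x_{ni}=x(v_{ni},\hat\theta^{n-1}_{ML})$ by *defining* its levels as $z_{ni}=x_{ni}^\top\hat\theta_{ML}^{n-1}$.

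**Theorem 2** *Let $\nu$ be a nonsingular measure of mass $b$ with compact support. For every $\epsilon>0$ there is $\delta>0$ such that, for any sequential design with levels defined in this way,*

$$\limsup_n V(\hat\theta^n_{ML})\le V^*+\epsilon\quad\text{almost surely on the event }\ \{\limsup_N d(\nu_N,\nu)<\delta\}.$$

*In particular, $V(\hat\theta^n_{ML})\to V^*$ almost surely on the event $\{\nu_N\to\nu\}$.*

**Remark 2** *Theorem 2 covers rules that visit the support points in turn and refit after each trial. It also covers finite sets of doses. Rounding (4) to a grid changes each level by at most $\max_\Theta\beta$ times the mesh, so all limit points of the estimator are close to $\Theta^*$ when the grid is fine.*

*The one-step ahead rule of Pronzato (2010) maximizes the variance function of the accumulated design, so its levels depend on the past. For that rule, Theorem 2 gives the same limit as for (4) whenever the distribution of the levels tends to the $D$-optimal one. We have not proved that this always happens.*

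# 4 Precision of the estimation

In this section the design is generated by (4) with $\hat\theta^n=\hat\theta^n_{ML}$.

We first consider nonsingular designs. Let $\theta^*\in\Theta^*$ be interior to $\Theta$. Suppose that $\kappa=1$ and that $F(\cdot|u)$ is differentiable at $q(v,\theta^*)$ for $\nu$-almost every $v$. Let $-H$ be the Hessian of $\mathcal L(\cdot,\theta^*)$ at $\theta^*$, and let $\Gamma$ be the covariance matrix of the score at $\theta^*$ of one stage planned with $\theta^*$. Define

$$B=\frac1{\beta^*}\int a(z)\,F'(q(v,\theta^*)|u)\,x(v,\theta^*)x(v,\theta^*)^\top\nu(dv).$$

**Theorem 3** *If $B$ is positive definite, then $\hat\theta^n\to\theta^*$ almost surely. Let $s$ be the smallest eigenvalue of $H^{-1}B$. If $s>1/2$, then $\sqrt n(\hat\theta^n-\theta^*)\overset{\rm d}{\to}\mathcal N(0,\Omega)$, where*

$$H^{-1}B\,\Omega+\Omega\,BH^{-1}-\Omega=H^{-1}\Gamma H^{-1}. \tag{6}$$

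*If $s\le1/2$, then $\sqrt n(\hat\theta^n-\theta^*)$ is not bounded in probability.*

**Remark 3** *Under a correct model, $B=H=\Gamma$ and $\Omega=H^{-1}$, so the adaptation can be ignored, as in Pronzato (2010). Under a wrong model it cannot. The sandwich matrix of White (1982), which is valid for a fixed design, is only the right-hand side of (6).*

Designs with one level behave differently. Take $b=1$ and $z\equiv z_0$, put $\pi_0=G(z_0)$, and suppose that $Q=\mathbb E\{uu^\top\}$ is nonsingular. Then $q(v,\theta)=\mu(\theta)^\top u$, with $\mu(\theta)=(z_0\mathrm e_1-\alpha)/\beta$ and $\mathrm e_j$ the $j$-th basis vector. We take

$$\Theta=\{\theta:\ \mu(\theta)\in\mathcal M,\ \beta_1\le\beta\le\beta_2\},$$

where $0<\beta_1<\beta_2$ and $\mathcal M$ is compact and convex with nonempty interior. This set satisfies $\mathrm H_\Theta$.

**Theorem 4** *Suppose that, for some $m$ interior to $\mathcal M$ and some $f_0>0$,*

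$$F(m^\top u+t|u)=\pi_0+f_0t+o(t),\qquad t\to0,$$

*uniformly in $u$, and that $\beta^*=f_0/G'(z_0)$ belongs to $[\beta_1,\beta_2]$. Then $\mu(\hat\theta^n)\to m$ and $\hat\beta^n\to\beta^*$ almost surely, and*

$$\sqrt n\,[\mu(\hat\theta^n)-m]\overset{\rm d}{\to}\mathcal N\Big(0,\ \frac{\pi_0(1-\pi_0)}{f_0^2}\,Q^{-1}\Big).$$

This covariance does not involve $G$. It is the inverse of the information on $m$ that one would have if the true curve were known up to its location $m^\top u$ and every trial were made at the target dose. Since $\hat\beta^nG'(z_0)\to f_0$, the fitted model also provides valid confidence regions.

Without covariates, this is the setting of Wu (1985) and Ying and Wu (1997). The idea that the fluctuations of a converging design identify the local slope is due to Lai and Robbins (1979, 1982).

# 5 Examples

**Example 1:** $D$-optimal design for the logistic model. Take $u=1$ and $b=2$, with the $D$-optimal levels $z_\pm\simeq\pm1.5434$. Then $\pi_-=G(z_-)\simeq0.176$ and $\pi_+=G(z_+)\simeq0.824$. Let $F$ satisfy $\mathrm H_F$ and have unique quantiles $t_\pm=F^{-1}(\pi_\pm)$. Define $\theta^*$ by $\alpha^*+\beta^*t_\pm=z_\pm$. If $\theta^*\in\Theta$, the two doses converge almost surely to $t_-$ and $t_+$, however skewed or multimodal the tolerance distribution is.

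Under the conditions of Theorem 3, $\Gamma=H$ and the eigenvalues of $H^{-1}B$ are

$$s_\pm=\frac{F'(t_\pm)}{\beta^*G'(z_\pm)},$$

the ratios of true to fitted slope. When both exceed $1/2$, the two estimated quantiles are asymptotically independent and normal, with variances

$$\frac{\pi_\pm(1-\pi_\pm)}{n\,F'(t_\pm)^2}\;\frac{s_\pm^2}{2s_\pm-1}.$$

These are the variances of two procedures of Robbins and Monro (1951) whose gains are given by the fitted slopes. They equal the nominal variances divided by $2s_\pm-1$. For normal tolerances, $s_\pm\simeq1.08$ and the second factor is about $1.005$. For Cauchy tolerances, $s_\pm\simeq0.64$, and a nominal 95% interval has limiting coverage close to 69%, with or without the sandwich correction.

**Example 2:** Several factors and an unknown link. Let $F(t|u)=F_0(t-m^\top u)$, where $F_0$ is an unknown, strictly increasing, Hölder-continuous distribution function. Use a nonsingular $\nu$ with two levels. The $D$-optimal designs for logit and probit models with covariates in a box and an unconstrained dose have this form (Yang et al., 2011).

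On two points, $z\mapsto F_0^{-1}(G(z))$ is affine, so Corollary 1 applies when $\Theta$ is large enough. Hence $-\hat\alpha^n_j/\hat\beta^n\to m_j$ almost surely for every $j\ge2$. For a design fixed in advance, general guarantees of this kind need conditions such as elliptical symmetry of the regressors (Li and Duan, 1989). Here the adaptation itself removes the bias due to the wrong link.

**Example 3:** Individualized dose finding. Subjects arrive with independent, identically distributed, bounded covariates, with $Q$ nonsingular. Each receives the dose with fitted response probability $\pi_0$. Suppose only that the true $\pi_0$-quantile of the tolerance is unique and equal to $m^\top u$, with $m\in\mathcal M$. Subject to $\mathrm H_F$, the spread and shape of the distribution may depend on $u$ in any way. Corollary 1 gives $\mu(\hat\theta^n)\to m$ almost surely, for both estimators. In the location model of Example 2, Theorem 4 gives the limit law when $F_0$ has a positive derivative at its $\pi_0$-quantile and $\Theta$ is large enough.

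# Appendix: proofs

We write $\theta_n=(\alpha_n,\beta_n)$ for $\hat\theta^n_{ML}$. The letters $c,C$ denote positive non-random constants that may change from line to line. We use three facts.

First, (3) gives

$$q(v,\theta')-q(v,\theta)=-(\theta'-\theta)^\top x(v,\theta)/\beta'. \tag{7}$$

Second, $\mathrm H_G$ and the pilot experiment give $-\nabla^2L_n\succeq c_0A_n$ on $\Theta$ for some $c_0>0$. Hence

$$L_n(\theta_n)-L_n(\theta)\ge\tfrac{c_0}2\|\theta-\theta_n\|^2_{A_n},\qquad\theta\in\Theta. \tag{8}$$

Third, replacing every $Y_{ki}$ by $F(t_{ki}|u_{ki})$ changes $L_n$, $\nabla L_n$ and $\nabla^2L_n$ by $o(n)$, uniformly on $\Theta$, almost surely. This follows from equicontinuity and the strong law for bounded martingale differences. We call it the uniform strong law.

*Proof of Lemma 1.* Differentiating (5) and using (7) gives $\nabla V=-g/\beta$. The inner integral in (5) is convex in $q$, so (7) also gives

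$$V(\theta')\ge V(\theta)-g(\theta)^\top(\theta'-\theta)/\beta'. \tag{9}$$

Since $\mathcal L(\cdot,\theta)$ is concave, $\theta$ is self-consistent if and only if $g(\theta)^\top(\theta'-\theta)\le0$ for all $\theta'\in\Theta$. This condition is necessary for a minimum of $V$ by the gradient formula, and sufficient by (9).

If $\theta$ lies on a segment, then $g(\theta)^\top(\theta'-\theta)\le0$ for one of its endpoints $\theta'$, and (9) gives $V(\theta)\le V(\theta')$. Hence $\Theta^*$ is convex. ■

*Proof of Lemma 2.* The function $D(\theta)=\max_{\theta'\in\Theta}\mathcal L(\theta',\theta)-\mathcal L(\theta,\theta)$ is continuous and vanishes only on $\Theta^*$. It is therefore bounded away from zero on $\{V\ge V^*+\epsilon\}$.

In $L_M(\theta)/M$, replace successively the responses by their conditional means, $x_{ni}$ by $x(v_{ni},\theta_M)$, and $\nu_M$ by $\nu$. The uniform strong law and uniform continuity give

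$$\sup_{\theta\in\Theta}|L_M(\theta)/M-\mathcal L(\theta,\theta_M)|\le C/K+\varrho(\omega)+o(1),$$

where $\varrho$ is non-random and $\varrho(0+)=0$. Since $\theta_M$ maximizes $L_M$, $D(\theta_M)$ is at most twice this bound. It suffices to take $K$ large and $\omega$ small. ■

*Proof of Lemma 3.* The support of $\nu$ is bounded and lies in the range of $\int vv^\top d\nu$. Hence $vv^\top\preceq C\int vv^\top d\nu$ on the support. The first claim follows because $x(v,\theta)$ is linear in $v$.

Put $k_n=\sum_i\|x_{n+1,i}\|^2_{A_n^{-1}}$, so that $k_n\le C$ and $\mathbb E\{k_n|\mathcal F_n\}=h_n$. As in Lai and Wei (1982),

$$\log\det A_{n+1}-\log\det A_n\ge\log(1+k_n)\ge ck_n,$$

and thus $\sum_{n<N}k_n\le C\log(N+1)$. The same bound holds for the sum over *any* $N$ indices, because deleting the other stages from the matrices $A_n$ can only increase the terms. The $N$-th largest $k_n$ is therefore at most $C\log(N+1)/N$, and $\sum_nk_n^{1+\epsilon}$ is bounded by a constant. Taking expectations and using Jensen's inequality completes the proof. ■

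*Proof of Lemma 4.* Use polar coordinates centred at $\theta_n$, with radius $r=\sqrt{c_0}\,\|\theta-\theta_n\|_{A_n}$. Along each ray in $\Theta$, the function $L_n+r^2/2$ is concave with nonpositive derivative at $r=0$, hence nonincreasing. Given the direction, the density of $r$ is therefore $r^{p-1}e^{-r^2/(2\tau)}$ times a nonincreasing function. So $r$ is stochastically smaller than $\sqrt\tau\,\chi_p$, which proves the moment bounds.

The density of $\theta$ is a mixture of uniform densities on its upper level sets, which are star-shaped about $\theta_n$. Hence $\theta-\theta_n$ is distributed as $U^{1/p}Z$, with $U$ uniform on $(0,1)$ and independent of the vector $Z$ (Olshen and Savage, 1970). We have $\mathbb EU^{1/p}=p/(p+1)$ and $\mathbb EU^{2/p}=p/(p+2)$. Therefore $y=w^\top(\theta-\theta_n)$ satisfies

$$(\mathbb E_ny)^2\le\frac{p(p+2)}{(p+1)^2}\,\mathbb E_ny^2,$$

which is equivalent to the last claim. ■

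*Proof of Theorem 1.* For the Bayes estimator take $\tau=1$, so that $\hat\theta^n=\tilde\theta_n$. For the maximum-likelihood estimator fix $\tau$ so small that

$$[C_2\,\tau\,p(p+2)]^{1/2}\le\tfrac12\min_\Theta\beta. \tag{10}$$

In both cases Lemma 4 bounds $\|\tilde\theta_n-\hat\theta^n\|_{A_n}$, $\|\theta_n-\hat\theta^n\|_{A_n}$ and each moment $\mathbb E_n\|\theta-\hat\theta^n\|^k_{A_n}$ by a constant. Below, $v$ belongs to the support of $\nu$ and the constants in $O(\cdot)$ are non-random. The sequence $h_n$ is bounded and, by Lemma 3, tends to zero almost surely.

By (7) and Lemma 3,

$$|q(v,\tilde\theta_n)-q(v,\hat\theta^n)|+|q(v,\theta_n)-q(v,\hat\theta^n)|=O(h_n^{1/2}). \tag{11}$$

Since $A_n\succeq\mathrm I$, it follows that $\|x(v,\tilde\theta_n)\|_{A_n^{-1}}=O(h_n^{1/2})$.

*Step 1: the effect of one stage.* Let $S=\sum_i\ell'(z_{n+1,i},Y_{n+1,i})\,x_{n+1,i}$. Then $\|S\|_{A_n^{-1}}=O(h_n^{1/2})$ and $\mathbb E\{S|\mathcal F_n\}=g_n$, where $g_n=g(\hat\theta^n)$. The function

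$$\Lambda(\theta)=\exp\Big\{\tau^{-1}\sum_i\big[\ell(\theta^\top x_{n+1,i},Y_{n+1,i})-\ell(z_{n+1,i},Y_{n+1,i})\big]\Big\}$$

lies between two positive constants. Taylor's formula gives

$$\Lambda(\theta)=1+\tau^{-1}S^\top(\theta-\hat\theta^n)+O\big(h_n\|\theta-\hat\theta^n\|^2_{A_n}\big).$$

In particular, $\mathbb E_n\Lambda=1+O(h_n^{1/2})$. Since $\|\Sigma_nS\|_{A_n}=O(h_n^{1/2})$, we obtain

$$\tilde\theta_{n+1}-\tilde\theta_n=\frac{\mathbb E_n\{(\theta-\tilde\theta_n)\Lambda\}}{\mathbb E_n\Lambda}=\tau^{-1}\Sigma_nS+R,\qquad\|R\|_{A_n}=O(h_n).$$

Hence $\tilde\beta_{n+1}-\tilde\beta_n=O(h_n^{1/2})$, and (7) gives

$$\Delta_n(v):=q(v,\tilde\theta_{n+1})-q(v,\tilde\theta_n)=-\frac{x(v,\tilde\theta_n)^\top\Sigma_nS}{\tau\tilde\beta_n}+O(h_n^{3/2})=O(h_n). \tag{12}$$

*Step 2: convergence of $V$.* Put $r_n(v)=a(z)[F(q(v,\hat\theta^n)|u)-G(z)]$. By (11), (12) and $\mathrm H_F$,

$$V(\tilde\theta_{n+1})-V(\tilde\theta_n)=\int r_n\Delta_n\,d\nu+O(h_n^{1+\kappa/2}).$$

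The vectors $x(v,\tilde\theta_n)$ and $x(v,\hat\theta^n)$ differ only in their last coordinate. So (7) yields the exact formula

$$\tilde g_n:=\int r_n(v)\,x(v,\tilde\theta_n)\,\nu(dv)=g_n-\frac{g_n^\top(\tilde\theta_n-\hat\theta^n)}{\tilde\beta_n}\,\mathrm e_p.$$

Let $E_n=g_n^\top\Sigma_ng_n$. For the Bayes estimator, $\tilde g_n=g_n$. For the maximum-likelihood estimator, Lemma 4 gives

$$|g_n^\top(\tilde\theta_n-\hat\theta^n)|\le[p(p+2)E_n]^{1/2},\qquad|\mathrm e_p^\top\Sigma_ng_n|\le(C_2\tau E_n)^{1/2}.$$

With (10), we get $\tilde g_n^\top\Sigma_ng_n\ge E_n/2$ in both cases. Therefore

$$\mathbb E\{V(\tilde\theta_{n+1})|\mathcal F_n\}\le V(\tilde\theta_n)-cE_n+Ch_n^{1+\kappa/2}.$$

Thus $V(\tilde\theta_n)+\sum_{k<n}(cE_k-Ch_k^{1+\kappa/2})$ is a supermartingale. By Lemma 3 it is bounded below by an integrable variable, so it converges. Consequently, almost surely, $\sum_nE_n<\infty$ and $V(\tilde\theta_n)$ has a limit $V_\infty$. By (11), $V(\hat\theta^n)$ and $V(\theta_n)$ have the same limit.

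*Step 3: identification of the limit.* Fix $v$. By (12) and Lemma 3, the martingale $\sum_n[\Delta_n(v)-\mathbb E\{\Delta_n(v)|\mathcal F_n\}]$ is bounded in $L^2$, hence converges. Also,

$$|\mathbb E\{\Delta_n(v)|\mathcal F_n\}|\le C(h_nE_n)^{1/2}+Ch_n^{3/2}.$$

Apply this to finitely many support points that span the support, and recall that $q$ is linear in $v$. With (11) and the Cauchy–Schwarz inequality we obtain, for fixed $K$ and $M\to\infty$,

$$\max_{M/K\le n\le M}\ \sup_v|q(v,\hat\theta^n)-q(v,\theta_M)|\le C\Big(\sum_{M/K\le n<M}h_n\Big)^{1/2}\Big(\sum_{n\ge M/K}E_n\Big)^{1/2}+o(1). \tag{13}$$

By Lemma 3 and Fatou's lemma, $\liminf_N\sum_{n<N}h_n/\log N<\infty$ almost surely. The first sum in (13) is therefore bounded along a subsequence of $M=K^j$, and along it the right-hand side tends to zero.

Since $\nu_M\to\nu$ almost surely, Lemma 2 gives $V_\infty\le V^*+\epsilon$ for every $\epsilon>0$. The last statement of the theorem follows by compactness. ■

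*Proof of Theorem 2.* We work on the stated event and with large indices. When $n'-n$ is of order $\eta n$, $\eta\le1$, the empirical measure $(n'\nu_{n'}-n\nu_n)/(n'-n)$ of the stages in $(n,n']$ is within $C\delta/\eta$ of $\nu$.

*Step 1: $A_n\succeq cn\mathrm I$ when $\delta$ is small.* Let $N=\lfloor N'/(1+\eta_0)\rfloor$, with $\eta_0\le1$ to be chosen. Regress the doses on the covariates over the first $N'$ stages, with coefficient $m$ and residual sum of squares $\rho$. For small $\delta$ we have $\sum_{n\le N,\,i}u_{ni}u_{ni}^\top\succeq cN\mathrm I$. Hence $m$ is bounded and $A_{N'}\succeq c\min(\rho,N)\mathrm I$.

For $N\le n\le N'$, (8) and $L_n(\theta_n)\ge L_n(\theta_N)$ give $\|\theta_n-\theta_N\|^2_{A_N}\le C\eta_0N$. Put $\gamma_n=\alpha_n+\beta_nm$, so that $\theta_n^\top x=\gamma_n^\top u+\beta_n(t-m^\top u)$. It follows that

$$\|\gamma_n-\gamma_N\|^2\le C(\eta_0+\rho/N).$$

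The mean of $(z_{ni}-\gamma_N^\top u_{ni})^2$ over $N<n\le N'$ is then at most $C\eta_0+C\rho/(\eta_0N)$. Since $\nu$ is nonsingular, this mean exceeds a positive constant when $\delta/\eta_0$ is small. Choosing $\eta_0$ small, and then $\delta$, gives $\rho\ge cN$, as required.

*Step 2: descent.* Let $n'=\lceil(1+\eta)n\rceil$ and $\Delta=\theta_{n'}-\theta_n$. By Step 1, (8), the inequality $L_n(\theta_{n'})\le L_n(\theta_n)$ and concavity,

$$cn\|\Delta\|^2\le L_{n'}(\theta_{n'})-L_{n'}(\theta_n)\le\Delta^\top\nabla(L_{n'}-L_n)(\theta_n).$$

The same inequalities at intermediate indices give $\|\theta_k-\theta_n\|\le C\eta$ for $n\le k\le n'$. By the uniform strong law and uniform continuity, $\nabla(L_{n'}-L_n)(\theta_n)/(n'-n)$ is within $\varrho$ of $g(\theta_n)$. Here and below, $\varrho$ is non-random and can be made arbitrarily small by choosing $\eta$ small and then $\delta$ small. Lemma 1 now gives

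$$V(\theta_{n'})-V(\theta_n)\le-c\|\Delta\|^2/\eta+C\varrho\eta. \tag{14}$$

Take $K,\omega$ from Lemma 2 for $\epsilon/2$, and $\delta\le\omega$. Divide time into consecutive windows $(n,n']$, and group them into blocks of $\lceil\log K/\log(1+\eta)\rceil$ windows. Consider a block $(N,M]$, for which $M\ge KN$, and let $P$ be the sum of the $\|\Delta\|$ over its windows. By (14) and the Cauchy–Schwarz inequality,

$$V(\theta_M)-V(\theta_N)\le-cP^2/\log K+C\varrho\log K.$$

Within the block, $|t_{ni}-q(v_{ni},\theta_M)|\le C(P+\eta)$. If this bound is at most $\omega$, Lemma 2 gives $V(\theta_M)\le V^*+\epsilon/2$. Otherwise, for $\eta$ and $\varrho$ small, $V$ decreases over the block by a fixed positive amount.

Hence $V\le V^*+\epsilon/2$ at the ends of all sufficiently late blocks. By (14), $V$ exceeds its initial value within a block by at most $C\varrho\log K+C\eta$, which we can make smaller than $\epsilon/2$. ■

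*Proof of Theorem 3.* We have $g(\theta^*)=0$. Put

$$g^*(\theta)=\int a(z)[F(q(v,\theta)|u)-G(z)]\,x(v,\theta^*)\,\nu(dv).$$

By (7) and dominated convergence, $g^*(\theta)=-B(\theta-\theta^*)+o(\|\theta-\theta^*\|)$. By (7) again, $g(\theta)=g^*(\theta)-\mathrm e_p(\theta-\theta^*)^\top g^*(\theta)/\beta$, so $g$ has the same expansion. Thus $\theta^*$ is an isolated zero of $g$. Since $\Theta^*$ is convex, $\Theta^*=\{\theta^*\}$, and Theorem 1 gives $\theta_n\to\theta^*$.

The matrices $H$ and $\Gamma$ are positive definite because $B$ is. For $\Gamma$, note that $F'>0$ implies $0<F<1$.

The uniform strong law gives $J_n/n\to H$, where $J_n=-\nabla^2L_n(\theta_n)$. Hence $\theta_{n+1}-\theta_n=O(1/n)$ almost surely. For large $n$ the likelihood equations hold, and their expansion gives

$$\theta_{n+1}=\theta_n+J_n^{-1}[g(\theta_n)+\zeta_{n+1}]+O(n^{-2}).$$

Here the $\zeta_n$ are bounded martingale differences whose conditional covariance tends to $\Gamma$. So $W_n=H^{1/2}(\theta_n-\theta^*)$ satisfies

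$$W_{n+1}=(\mathrm I-D_n/n)W_n+\Phi_n\zeta_{n+1}/n+o(n^{-3/2}), \tag{15}$$

where $D_n$ and $\Phi_n$ are $\mathcal F_n$-measurable and converge almost surely to $D=H^{-1/2}BH^{-1/2}$ and $\Phi=H^{-1/2}$.

We use Theorem 2.2 of Fabian (1968). For a recursion (15) with these properties, and $D$ symmetric with eigenvalues above $1/2$, it states that $\sqrt nW_n$ is asymptotically centred normal, with covariance $X$ solving $DX+XD-X=\Phi\Gamma\Phi^\top$. This gives (6).

Now let $s\le1/2$ and $Dw=sw$ with $\|w\|=1$, and suppose that $\sqrt nW_n$ is bounded in probability. Fix an integer $K$. By (15), a martingale maximal inequality and Gronwall's lemma, $\max_{N\le n\le KN}\|W_n\|=O_{\rm p}(N^{-1/2})$. On this range we may therefore replace $D_n,\Phi_n$ by their limits, with total error $o_{\rm p}(N^{-1/2})$. We obtain

$$\sqrt{KN}\,w^\top W_{KN}=K^{1/2-s}\sqrt N\,w^\top W_N+\sqrt{KN}\sum_{N\le n<KN}\Big(\frac n{KN}\Big)^s\frac{w^\top\Phi\zeta_{n+1}}n+o_{\rm p}(1).$$

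The first term on the right is $\mathcal F_N$-measurable. Given $\mathcal F_N$, the second is asymptotically normal by the martingale central limit theorem, with variance $w^\top\Phi\Gamma\Phi w\int_{1/K}^1y^{2s-2}dy$. This variance tends to infinity with $K$, which contradicts boundedness in probability. ■

*Proof of Theorem 4.* In this proof $O(\cdot)$ and $o(\cdot)$ hold almost surely, with possibly random constants, and $\beta_n=\hat\beta^n$. Put $y_k=\mu(\theta_{k-1})-m$, so that $t_k=(m+y_k)^\top u_k$. Corollary 1 gives $y_k\to0$. After a linear change of coordinates we may suppose that $Q=\mathrm I$. Define

$$e_k=\frac{u_k[Y_k-F(t_k|u_k)]}{G'(z_0)},\quad a_n=\frac1n\sum_{k\le n}\|y_k\|,\quad R_n=\sum_{k\le n}\|y_k\|^2,\quad\lambda_n=\sum_{k\le n}\|y_k-\bar y_n\|^2,$$

where a bar denotes the average over $k\le n$. We use two standard properties of bounded martingale differences $\xi_k$. The first is $n\|\bar\xi_n\|^2=O(\log\log n)$. The second is $\sum_{k\le n}c_k\xi_k=o(\sum_{k\le n}c_k^2)+O(1)$ for predictable $c_k$.

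The predictor of trial $k$ under $\theta_n$ is $z_0+\beta_nu_k^\top(y_k-y_{n+1})$. A Taylor expansion at $z_0$ gives

$$\begin{aligned}s_{kn}:=\frac{u_k\,\ell'(\theta_n^\top x_k,Y_k)}{a(z_0)G'(z_0)}={}&e_k+\beta^*y_k-\beta_n(y_k-y_{n+1})\\&+N_ky_k+\beta_nN'_k(y_k-y_{n+1})+r_{kn}.\end{aligned} \tag{16}$$

Here $N_k=\beta^*(u_ku_k^\top-\mathrm I)$ and $N'_k=[a'(z_0)/a(z_0)]\,e_ku_k^\top-(u_ku_k^\top-\mathrm I)$ are bounded martingale differences. The remainder satisfies $\|r_{kn}\|\le\eta_k\|y_k\|+C\|y_{n+1}\|^2$, with $\eta_k\to0$.

For large $n$, $\mu(\theta_n)$ is interior to $\mathcal M$. The optimality conditions in $\alpha$ and $\beta$ then give

$$\sum_{k\le n}s_{kn}=O(1),\qquad(\beta_n-\beta^*)\Big[\sum_{k\le n}(y_k-\bar y_n)^\top s_{kn}+O(1)\Big]\ge0, \tag{17}$$

where the terms $O(1)$ come from the pilot. With $d_n=y_{n+1}-\bar y_n$, the first condition becomes

$$\beta_nd_n+\beta^*\bar y_n+\bar e_n=o(a_n+\|y_{n+1}\|)+O(1/n). \tag{18}$$

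*Step 1: $\log n=O(R_n)$.* Expanding $n\|\bar e_n\|^2$ recursively gives

$$n\|\bar e_n\|^2+\sum_{k<n}\frac k{k+1}\|\bar e_k\|^2=\sum_{k\le n}\frac{\|e_k\|^2}k+2\sum_{k<n}\frac k{k+1}\,\bar e_k^\top e_{k+1}.$$

The first sum on the right is asymptotic to a positive multiple of $\log n$. The two martingale properties therefore yield $\log n=O(\sum_{k<n}\|\bar e_k\|^2)$. By (18) and Hardy's inequality $\sum_{k\le n}a_k^2\le4R_n$, we also have $\sum_{k<n}\|\bar e_k\|^2=O(R_n+1)$.

*Step 2: $R_n=O(\lambda_n)$.* We have

$$\lambda_n=\sum_{k<n}\frac k{k+1}\|d_k\|^2,\qquad\bar y_{k+1}-\bar y_k=\frac{d_k}{k+1}.$$

So there is $k\in[n/2,n)$ with $\|d_k\|^2\le C\lambda_n/n$, and $\|\bar y_n-\bar y_k\|^2\le C\lambda_n/n$ by the Cauchy–Schwarz inequality. Apply (18) at this $k$, using $a_k\le\|\bar y_k\|+(\lambda_k/k)^{1/2}$ and $y_{k+1}=\bar y_k+d_k$. This gives $n\|\bar y_k\|^2=O(\lambda_n+\log\log n)$. Hence

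$$R_n=\lambda_n+n\|\bar y_n\|^2=O(\lambda_n+\log\log n),$$

and Step 1 removes the last term. Since $na_n^2\le R_n$, (18) also gives $n\|y_{n+1}\|^2=O(R_n)$.

*Step 3: the slope.* Substitute (16) into the second sum in (17). The terms $\beta^*y_k-\beta_n(y_k-y_{n+1})$ contribute $(\beta^*-\beta_n)\lambda_n$. Each of the other contributions is $o(R_n)$:

- That of $e_k$ is $\sum_ky_k^\top e_k-n\bar y_n^\top\bar e_n=o(R_n)+O\big((R_n\log\log n)^{1/2}\big)$.
- After expansion, those of $N_k$ and $N'_k$ are $o(R_n)+o(n\|\bar y_n\|\,\|y_{n+1}\|)$.
- That of $r_{kn}$ is at most $(\lambda_n\sum_k\eta_k^2\|y_k\|^2)^{1/2}+Cna_n\|y_{n+1}\|^2$.

Thus $(\beta_n-\beta^*)^2\lambda_n\le o(\lambda_n)$, and $\beta_n\to\beta^*$.

*Step 4: the limit law.* Since $na_n\to\infty$, (18) now reads

$$\beta^*y_{n+1}+\bar e_n=o(a_n+\|y_{n+1}\|). \tag{19}$$

For large $n$, therefore,

$$(n+1)a_{n+1}\le\Big(1+\frac1{4n}\Big)na_n+\frac2{\beta^*}\|\bar e_n\|.$$

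It follows that $na_n=O\big(n^{1/4}[1+\sum_{k\le n}k^{-1/4}\|\bar e_k\|]\big)$. As $\mathbb E\|\bar e_k\|\le Ck^{-1/2}$, we get $a_n=O_{\rm p}(n^{-1/2})$, and (19) gives

$$\sqrt n\,y_{n+1}=-\sqrt n\,\bar e_n/\beta^*+o_{\rm p}(1).$$

The conditional covariance of $e_k$ tends to $\pi_0(1-\pi_0)G'(z_0)^{-2}\,\mathrm I$. The martingale central limit theorem and $\beta^*G'(z_0)=f_0$ complete the proof. ■
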